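\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lc}{l_{\mathrm{cut}}}

\title{Active Learning on Weighted Graphs:\\ A Simple Proof of the Query Bound for Weighted $S^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted $S^2$ algorithm learns a binary signal on a graph by bisecting shortest paths between nodes of opposite labels. En Gad, Gadde, Avestimehr and Ortega bounded its query complexity by an argument whose central step is an omitted case analysis. We give a short and complete proof of their bound. Every boundary node must be queried anyway, so we count only the other queries. At each of these, two comparisons of lengths show that the bisected paths satisfy a Fibonacci inequality. This inequality replaces the case analysis, closes two gaps in the earlier argument, and lowers the constant in the clustering term from $2$ to about $1.44$.
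\end{abstract}

\noindent\textbf{Index Terms}--- graph-based active learning, bisection, query complexity

\section{Introduction}
We consider the task of learning an unknown signal $f:V\to\{-1,+1\}$ on a known graph $G=(V,E)$ by querying the labels of a few nodes. The edges whose ends have different labels form the \emph{cut}, and their ends are the \emph{boundary nodes}. Once the boundary nodes are known and labeled, the rest of the signal is determined.

Dasarathy, Nowak and Zhu~\cite{DNZ} introduced the $S^2$ algorithm, which searches for the cut by bisection, and bounded its query complexity on unweighted graphs. Chien, Zhou and Li~\cite{CZL} extended the analysis to hypergraphs. In both works the length of a path is its number of edges, so each query roughly halves the path. En Gad, Gadde, Avestimehr and Ortega~\cite{EGAO} allowed arbitrary edge lengths. A query may then shorten the path by very little, because there need not be a node near the midpoint. Their Theorem~1 bounds the query complexity in this setting, and we know of no proof of it other than theirs.

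That proof rests on the claim that any two queries halve the path. The claim is attributed to an enumeration, which is not given, of the labels and positions of the two queried nodes. Completing the argument takes more than supplying the enumeration. The claim has exceptions, and the lemma drawn from it can be off by one query. The argument also bounds the length of a bisected path by the diameter of $G$, which is no longer valid once edges have been removed. Section~\ref{sec:examples} illustrates both points.

The contribution of this paper is a proof that needs no enumeration. Call a bisection query \emph{wasted} if the queried node is not a boundary node. Only wasted queries need to be counted, and they are the easy ones to analyze, since all neighbors of the queried node share its label. If a query is wasted on a path $P$, and $P'$ and $P''$ are the next two paths, a few lines give
\[
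|P|\ge |P'|+|P''|,
\]
with no exceptions. This is stronger than halving in two steps, and the surplus pays for the paths that are longer than the diameter.

The bound on random queries, the grouping of queries into runs and the use of cut clustering are due to~\cite{DNZ}, and were adapted to weighted graphs in~\cite{EGAO}. We prove again all that we use of them. Fibonacci growth is also classical in the theory of search trees. It underlies Mehlhorn's bound for trees built by balancing weights~\cite{Meh}, and it was shown for optimal trees in~\cite{HLM}. What we add is the restriction to wasted queries and the comparison with the diameter.

\section{The $S^2$ Algorithm on Weighted Graphs}
Throughout, $G$ is a connected graph on $n$ nodes with positive edge lengths, and $f$ is not constant. The length of a path $P$ is $|P|$. For nodes $x,y$ of the path under discussion, $[x,y]$ is the subpath between them and $|xy|$ is its length.

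\subsection{Sampling Procedure}
A cut edge is \emph{discovered} when both of its ends have been sampled, and it is then removed at once. A \emph{conflict path} is a path in the remaining graph whose ends are sampled and have opposite labels. The algorithm of~\cite{EGAO} repeats the following step until it has made BUDGET queries or sampled every node.
\begin{itemize}
\item If there is no conflict path, query a uniformly random unsampled node. This is a \emph{random query}.
\item Otherwise, take a shortest conflict path and query a node of it that is nearest to its midpoint, measured by length. This is a \emph{bisection query}.
\end{itemize}
A shortest conflict path has interior nodes, since a single edge would have been removed. None of them is sampled, since that would give a shorter conflict path. The queried node is one of them. The budget only truncates the sequence of queries, so in the analysis we let the sequence continue until every node is sampled.

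\subsection{Bisection by Length}
\label{sec:bisect}
Suppose that $u$ is about to be queried on the path $P=[A,B]$. We use two facts, both symmetric in $A$ and $B$.
\begin{itemize}
\item[(F1)] \emph{If $v$ lies strictly between $u$ and $B$, then $|vB|\le |Au|$.} Otherwise $|Av|$ and $|vB|$ would both exceed $|Au|$, and $v$ would be nearer to the midpoint than $u$.
\item[(F2)] \emph{In the remaining graph, any path from $u$ to a sampled node with label $f(B)$ has length at least $|uB|$.} Otherwise, substituting it for $[u,B]$ would give a conflict path shorter than $P$.
\end{itemize}
Exactly one of $[A,u]$ and $[u,B]$ has ends of opposite labels. Denote it by $P'$. If the query removes no edge, then $P'$ is a shortest conflict path: the old conflict paths have length at least $|P|$, and the new ones end at $u$ and are covered by (F2). If other paths tie with $P'$, we take the algorithm to continue with $P'$. This convention is implicit in~\cite{EGAO}, whose analysis follows one shrinking interval, and the theorem is false if such ties are broken arbitrarily (Section~\ref{sec:examples}). All other ties may be broken in any way.

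Split the sequence of bisection queries after each one that removes an edge, and call the pieces \emph{runs}. A run thus consists of consecutive queries on nested paths $P,P',P'',\dots$. Its last query, and no earlier one, removes an edge. In particular, a run ends at a boundary node.

\section{Analysis of the Algorithm}
\subsection{Notation}
We keep the parameters of~\cite{EGAO}. The cut is $C$, and the set of boundary nodes is $\partial C$. Let $V_1,\dots,V_k$ be the connected components of $G-C$, and put $\beta=\min_i|V_i|/n$. The edges joining two given sets $V_i$ and $V_j$, if there are any, form a \emph{cut component}. There are $m$ cut components. The diameter of $G$ is $l_n$, and the least length of a cut edge is $\lc$.

\subsection{Cut Clustering}
For cut edges $e_1=\{x_1,y_1\}$ and $e_2=\{x_2,y_2\}$ with $f(x_1)=f(x_2)$, put
\[
\delta(e_1,e_2)=d^{G-C}(x_1,x_2)+d^{G-C}(y_1,y_2)+\max\{|e_1|,|e_2|\},
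\]
where $d^{G-C}$ is distance in $G-C$. This is finite exactly when the two edges lie in the same cut component. Let $H_r$ be the graph on $C$ that joins two cut edges when $\delta\le r$. The \emph{cut clustering} $l_\kappa$ is the least $r$ for which $H_r$ has $m$ connected components, which are then the cut components.

If some cut component has more than one edge, then $l_\kappa>\lc$. If not, every $r$ qualifies and the definition gives no usable value. In that case we let $l_\kappa$ be any number greater than $\lc$.

\begin{lemma}
\label{lem:cluster}
While some cut component contains both a removed edge and a surviving edge, there is a conflict path of length at most $l_\kappa$.
\end{lemma}
\begin{proof}
Some removed edge $\{x_1,y_1\}$ is adjacent in $H_{l_\kappa}$ to a surviving edge $\{x_2,y_2\}$. Go from $x_1$ to $x_2$ by a shortest path of $G-C$, cross to $y_2$, and go on to $y_1$ by a shortest path of $G-C$.
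\end{proof}

\subsection{Query Complexity}
Write
\[
q_n=\left\lceil 2\log_2\frac{l_n}{\lc}\right\rceil,\qquad
q_\kappa=\left\lceil 2\log_2\frac{l_\kappa}{\lc}\right\rceil,\qquad
\mu=\min\{m,|\partial C|\}.
\]

\begin{theorem}
\label{th:main}
Let $0<\epsilon<1$. With probability at least $1-\epsilon$, weighted $S^2$ discovers all of $C$, provided that \emph{BUDGET} is at least
\begin{equation}
\label{eq:budget}
\mu\, q_n+(|\partial C|-\mu)\,q_\kappa+\frac{\log(1/(\beta\epsilon))}{\log(1/(1-\beta))}.
\end{equation}
\end{theorem}

For $m\le|\partial C|$, which the count in~\cite{EGAO} tacitly assumes, this is exactly Theorem~1 of that paper. In general, the budget stated there has $m$ in place of $\mu$, so it equals \eqref{eq:budget} plus $(m-\mu)(q_n-q_\kappa)$. Hence Theorem~\ref{th:main} implies that statement unless both $m>|\partial C|$ and $q_\kappa>q_n$, and in that range the statement has counterexamples (Section~\ref{sec:examples}).

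For the proof, rescale the lengths so that $\lc=1$. Every path whose ends have opposite labels then has length at least $1$. A wasted query removes no edge, so it is never the last of its run. The first of the next two lemmas describes one wasted query, and the second counts them.

\begin{lemma}
\label{lem:step}
If the query on $P$ is wasted, then
\[
|P|\ge|P'|+|P''|\qquad\text{and}\qquad l_n\ge\min\{|P'|,\,|P''|+1\}.
\]
\end{lemma}
\begin{proof}
Let $u$ be the queried node, and name the ends so that $P=[A,B]$ and $P'=[u,B]$. Let $v$ be the node after $u$, and let $w$ be the node queried on $P'$. Since $u\notin\partial C$, we have $f(v)=f(u)$. Thus $v\ne B$, and (F1) gives $|vB|\le|Au|$.

If $P''=[w,B]$, it is contained in $[v,B]$. If $P''=[u,w]$, then $f(w)\neq f(v)$, so $v$ lies strictly between $w$ and $u$. Then (F1) on $P'$ gives $|uv|\le|wB|$, that is, $|uw|\le|vB|$. Either way,
\[
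|P''|\le|vB|\le|Au|=|P|-|P'|.
\]

For the second inequality, consider the moment before $u$ is queried. Follow a shortest path of $G$ from $u$ to $B$ as far as its first sampled node $s$. No edge of this stretch has been removed, so (F2) applies to it. If $f(s)=f(B)$, its length is at least $|uB|=|P'|$. If $f(s)=f(A)$, its length is at least $|Au|\ge|P''|$, and the rest of the path has length at least $1$.
\end{proof}

\begin{lemma}
\label{lem:run}
If a run starts on a path of length $l$ and wastes $t$ queries, then $t<2\log_2 l$. If $l_n\ge2$, then also $t<2\log_2 l_n$.
\end{lemma}
\begin{proof}
Since $l>1$, we may assume $t\ge1$. Take the $t$ paths on which a query is wasted, together with $P'$ and $P''$ for the last such path $P$. These paths are nested. Let $1\le a_1<a_2<\dots<a_{t+2}\le l$ be their lengths. By Lemma~\ref{lem:step},
\begin{equation}
\label{eq:fib}
a_j\ge a_{j-1}+a_{j-2}\ge a_{j-1}+1\qquad(j\ge3).
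\end{equation}
It follows that $a_j+1>2^{j/2}$ for all $j$. Indeed, $a_1\ge1$, $a_2>1$ and $a_3>2$, and for $j\ge4$ inequality \eqref{eq:fib} gives $a_j+1\ge2(a_{j-2}+1)$. Hence $l\ge a_t+1>2^{t/2}$.

The second claim is trivial for $t=1$. For $t\ge2$, Lemma~\ref{lem:step} at the first wasted query and \eqref{eq:fib} give $l_n\ge\min\{a_{t+1},a_t+1\}=a_t+1>2^{t/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Bisection queries.} Charge each wasted query to the boundary node that ends its run, and every other bisection query to the boundary node it samples. A node that ends a run with $t$ wasted queries pays $t+1$. By Lemma~\ref{lem:run}, this is at most $\lceil2\log_2 l\rceil$, where $l$ is the length of the first path of the run. Any other boundary node pays at most $1$.

Call a boundary node a \emph{pioneer} if its query is the first to remove an edge from some cut component. There are at most $\mu$ pioneers. If a run ends at a node that is not a pioneer, it removes an edge from a cut component that had already lost one before the run, so $l\le l_\kappa$ by Lemma~\ref{lem:cluster}. Since $q_\kappa\ge1$, every boundary node other than a pioneer pays at most $q_\kappa$.

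If $m=1$, there is exactly one pioneer. It is either sampled at random and pays nothing, or it ends a run in the intact graph $G$, where $l\le l_n$. So it pays at most $q_n$. If $m\ge2$, then $k\ge3$ and two of the sets $V_i$ have the same label. Every path between them crosses at least two cut edges, so $l_n\ge2$, and by Lemma~\ref{lem:run} every boundary node pays at most $q_n$. In both cases we can choose $\mu$ boundary nodes that include the pioneers and pay at most $q_n$ each. The number of bisection queries is therefore at most $\mu q_n+(|\partial C|-\mu)q_\kappa$.

\emph{Random queries.} Let $T$ be the last term of \eqref{eq:budget}, rounded up. Generate the random queries by reading a list of independent uniform nodes and skipping those already sampled. After $T$ random queries, the first $T$ entries have all been sampled. They miss some $V_i$ with probability at most
\[
k(1-\beta)^T\le(1-\beta)^T/\beta\le\epsilon.
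\]
Once every $V_i$ contains a sampled node, each surviving cut edge lies on a conflict path, so there are no more random queries until all of $C$ is discovered. Thus, with probability at least $1-\epsilon$, discovering $C$ takes at most $T$ random queries. Since BUDGET is an integer, it covers the sum of the two counts.
\end{proof}

The proof gives slightly more. With $\varphi=(1+\sqrt5)/2$, inequality \eqref{eq:fib} implies $a_j>\varphi^{j-2}$, and so $l>\varphi^t$. Hence $q_\kappa$ may be replaced in Theorem~\ref{th:main} by $\lceil\log_\varphi(l_\kappa/\lc)\rceil$, where $\log_\varphi x\approx1.44\log_2x$.

\section{Examples}
\label{sec:examples}
The proof does not depend on this section. The first two examples show the gaps mentioned in the introduction. The last two explain the use of $\mu$ and the convention on ties.

1.~\textbf{Two queries need not halve the path.} Take a path with edge lengths $0.1,\,1,\,0.1$, whose ends are sampled and whose middle edge is the cut. Two queries are needed, and they reduce the length only from $1.2$ to $1$. Lemma~2 of~\cite{EGAO} allows $\lceil2\log_21.2\rceil=1$ query. Neither query is wasted, so our count is not affected.

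2.~\textbf{A run can start above the diameter.} Label a cycle of $2s$ unit edges in four alternating arcs, so that each cut component is one edge. Suppose the first two queries are the ends of a cut edge. The search for the next cut component then starts on a path of length $2s-1$, although $l_n=s$.

3.~\textbf{More cut components than boundary nodes.} Take $K_{4,4}$ with unit edges and opposite labels on its two sides. Join two nodes of one side by an edge of length $W$. Then $m=12$, $|\partial C|=8$, $\beta=1/8$, $l_n=2$ and $l_\kappa=W+1$. With $m$ in place of $\mu$, expression \eqref{eq:budget} is negative for large $W$.

4.~\textbf{Arbitrary ties between paths.} Label the points $0,3,\dots,3N$ with $+1$, and join every two of them by an edge whose length is their difference. Join $3N$ by a unit edge to a node $z$ labeled $-1$. Attach $M$ leaves by unit edges to each of $0$ and $z$, each leaf having the label of its neighbor. For large $M$ we have $\beta\approx1/2$, so \eqref{eq:budget} is $O(\log N)$ for fixed $\epsilon$ and $l_\kappa=2$. With probability close to $1$, only leaves are sampled until both labels have been seen. If any shortest conflict path could be chosen, the algorithm could bisect the path $(\text{leaf},0,3,3N,z,\text{leaf})$, and then the paths $(3i,\,3i+3,\,3N,\,z,\,\text{leaf})$ for $i=1,\dots,N-2$. It would query $3,6,\dots,3N-3$ before reaching either boundary node.

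\section{Conclusions}
The query bound for weighted $S^2$ follows from one inequality about the queries that miss the boundary. The inequality has a short direct proof, and it is strong enough to give the bound in terms of the diameter of the original graph. It also improves the constant in the clustering term. We have not determined whether the improved constant is best possible for the total number of queries.

\end{document}
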